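# A SHORT PROOF OF THE RISK BOUNDS FOR BLOCKWISE MINIMUM HELLINGER DISTANCE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the minimax theorem of Evdokimov, Kitamura, and Otsu for moment condition models with strongly mixing data, with necessary corrections. The lower bound is proved on their Hellinger neighborhoods, for all locally asymptotically unbiased estimators. The matching upper bound for the blockwise minimum Hellinger distance estimator is false as printed. We prove it when the mixing and moment bounds are uniform and the blocks cover the sample evenly, as their argument tacitly requires. Under their mixing rate we also construct a least favorable sequence of laws. Once it is added to the uniform neighborhood, both bounds hold on the same set and the estimator attains the lower one exactly.

*Date:* January 2027. *Keywords:* Blocking, Hellinger Distance, Minimax Risk, Strong Mixing.

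## 1. Introduction

Dynamic economic models are often estimated from moment restrictions, using data that satisfy them only approximately. Let $(X_t)_{t\in\mathbb Z}$ take values in a Borel set $\mathcal X\subset\mathbb R^d$, let $g:\mathcal X\times\Theta\to\mathbb R^m$, and suppose that a stationary law $P_0$ satisfies

$$E_{P_0}[g(X_t,\theta_0)]=0. \tag{1.1}$$

The sample $X_1,\dots,X_n$ is drawn from a nearby law $Q$, and an estimator of $\theta_0$ is judged by its largest mean squared error over such laws.

The use of Hellinger distance for this problem goes back to Beran (1977); see also Rieder (1994). Kitamura, Otsu, and Evdokimov (2013) treat (1.1) with IID data. Evdokimov, Kitamura, and Otsu (2009), hereafter EKO, combine that approach with the blocking of Kitamura (1997) and state a minimax theorem for dependent data. Their proof introduces a trimming sequence and a trimmed estimating functional. In twelve lemmas it builds a least favorable law and expands the functional twice, at population measures and at empirical ones.

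The proof below needs neither the functional nor its expansion at population measures. One elementary inequality transfers the required laws of large numbers from $P_0$ to $Q$, and the sample criterion is then expanded once. The lower bound on EKO's neighborhoods follows from the Hahn–Banach theorem. A smooth tilt of $P_0$ shows that the constant is exact.

Several ingredients are borrowed. Inserting a trial multiplier to obtain a rate is the device of Newey and Smith (2004), and the bias estimate is the usual Hellinger calculation, also used by EKO. The closest work on least favorable laws is Sueishi (2026). He tilts long segments of $P_0$ and joins them by the regenerative construction of Thorisson (1992), obtaining stationary, locally asymptotically normal alternatives that satisfy the moment restriction exactly. Lemma 5.3 has the same design. What it adds is a sharp Hellinger bound on short blocks, proved by telescoping a characteristic function in the manner of Tikhomirov (1980).

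## 2. The Estimator

**Definition 2.1.** For probability measures $P,Q$ with densities $p,q$, the Hellinger distance is given by $H(P,Q)^2=\int(\sqrt p-\sqrt q)^2$.

Given integers $1\le L\le M$, form the blocks $b_j=(X_{(j-1)L+1},\dots,X_{(j-1)L+M})$ for $j\le n_B=\lfloor (n-M)/L\rfloor+1$. Write $\mathbb E_n$ for the average over these blocks. For a block $(x_1,\dots,x_M)$, put $\phi(\theta)=M^{-1/2}\sum_{l}g(x_l,\theta)$. The blockwise minimum Hellinger distance estimator (MHDE) is any measurable choice of

$$\hat\theta\in\arg\min_{\theta\in\Theta}\ \sup_\gamma\ -\mathbb E_n\frac1{1+\gamma'\phi(\theta)}. \tag{2.1}$$

As usual, $\gamma$ ranges over the vectors for which all denominators are positive.

## 3. Main Results

Let $F(x)=\sup_{\theta\in\Theta}|g(x,\theta)|$. Denote by $\alpha_Q(k)$ the strong mixing coefficients of $Q$, and by $Q^{(M,t)}$ the law of $(X_t,\dots,X_{t+M-1})$. We omit $t$ when $Q$ is stationary. The exponent $\eta>2$ is that of Assumption 3.1.

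**Definition 3.1.** For $r>0$, let $\mathcal B_n=\mathcal B_n(r)$ consist of the laws $Q$, stationary or not, such that for all $t$

$$H\big(Q^{(M,t)},P_0^{(M)}\big)\le r\sqrt{M/n},\qquad \sum_{k\ge1}\alpha_Q(k)^{1-2/\eta}<\infty,\qquad E_QF(X_t)^\eta<\infty .$$

Let $\mathcal B_n^K$ be the subset on which the last two quantities are at most $K$.

The set $\mathcal B_n$ is EKO's neighborhood. We always take $K$ large enough that $P_0\in\mathcal B_n^K$. Write $E_0=E_{P_0}$, $\alpha_0=\alpha_{P_0}$, $g_t=g(X_t,\theta_0)$, and

$$G=E_0\frac{\partial g(X_t,\theta_0)}{\partial\theta'},\qquad \Omega=\sum_{k\in\mathbb Z}E_0[g_0g_k'],\qquad \Sigma=G'\Omega^{-1}G .$$

The object of interest is a scalar $\tau(\theta_0)$.

**Assumption 3.1.** *For some $\eta>2$:*

1. *$P_0$ is strictly stationary, $\sum_k\alpha_0(k)^{1-2/\eta}<\infty$, and $E_0F(X_t)^\eta<\infty$.*
2. *$\Theta$ is a compact Euclidean set, each $g(x,\cdot)$ is continuous, and $\theta_0\in\operatorname{int}\Theta$ is the only solution of (1.1).*
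3. *On a neighborhood $\mathcal U$ of $\theta_0$, $g(X_t,\cdot)$ is $P_0$-a.s. continuously differentiable, and $E_0\sup_{\mathcal U}|\partial g(X_t,\theta)/\partial\theta'|^2<\infty$.*
4. *$G$ has full column rank, $\Omega$ is positive definite, and $\tau$ is differentiable at $\theta_0$ with gradient $\dot\tau$.*
5. *$M\to\infty$ and $\sqrt n\,(M/n)^{1-1/\eta}\to0$. Either $L$ divides $M$ or $L=o(M)$.*

The rate condition implies $M=o(\sqrt n)$. It follows from EKO's condition (5.2), and also from their Assumption 3.1(vii) once the sign of its negative exponent bound is corrected. Their fourth moment condition, their bound on derivatives over a trimming set, and their Assumption 3.3 are not needed. The condition on $L$ covers both fully overlapping and disjoint blocks.

**Assumption 3.2.** *Let $r>0$ and $\xi$ be arbitrary. Suppose that, for all large $n$, $Q_n\in\mathcal B_n(r)$ and $E_{Q_n}g(X_t,\theta_0+\xi/\sqrt n)=0$ for every $t$. Then $\sqrt n(T_a-\theta_0)$ is tight under $Q_n$, and each of its weak limit points has mean $\xi$.*

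EKO's Assumption 3.2 on an alternative estimator $T_a$ implies this, because their linear term has vanishing mean and bounded second moments. Define

$$R_{n,\kappa}(T,Q)=E_Q\big[\kappa\wedge n\{\tau(T)-\tau(\theta_0)\}^2\big],\qquad B^*=\dot\tau'\Sigma^{-1}\dot\tau .$$

**Theorem 3.2.** *Let Assumption 3.1 hold and fix $r>0$.*

**(i)** *Every $T_a$ satisfying Assumption 3.2 obeys*
$$\lim_{\kappa\to\infty}\liminf_{n\to\infty}\sup_{Q\in\mathcal B_n}R_{n,\kappa}(T_a,Q)\ge(1+4r^2)B^* .$$

**(ii)** *For every $K$,*
$$\lim_{\kappa\to\infty}\limsup_{n\to\infty}\sup_{Q\in\mathcal B_n^K}R_{n,\kappa}(\hat\theta,Q)\le(1+4r^2)B^* .$$

**(iii)** *Suppose $\sum_k\alpha_0(k)^{1/2}<\infty$, which is automatic if $\eta\le4$. There are laws $Q_n^*\in\mathcal B_n$ such that, for every $K$, part (i) holds with $\mathcal C_n=\mathcal B_n^K\cup\{Q_n^*\}$ in place of $\mathcal B_n$, and*
$$\lim_{\kappa\to\infty}\lim_{n\to\infty}\sup_{Q\in\mathcal C_n}R_{n,\kappa}(\hat\theta,Q)=(1+4r^2)B^* .$$

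Discussion:

(1) Part (i) is part (i) of EKO's Theorem 3.2. Their Assumption 3.1 asks for $\eta\le4$ and their Assumption 3.3 for $\eta>4$; both ranges are covered here.

(2) Part (ii) is the inequality derived in their proof of part (ii). That proof uses uniform constants, for instance in bounding its term $A_1$ and in their Lemma 6.10. Section 4 shows that the claim is false without uniformity, or with unrestricted $L$. Part (iii) supplies the equality throughout their range $\eta\le4$.

(3) The proof shows that the left side of (i) is infinite when $B^*>0$. The optimality statement is therefore (iii). There Assumption 3.2 is needed only along $P_0$ and the laws of Lemma 5.3, where the MHDE satisfies it by Lemma 5.1 and Le Cam's third lemma.

(4) We do not prove that $Q_n^*$ can be chosen inside a fixed $\mathcal B_n^K$. Nor do EKO prove this for their least favorable laws, whose mixing bound depends on $M$.

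(5) The MHDE enters the risk calculation only through Lemma 5.1. Any estimator with that expansion has the same limiting risk, in line with the comparison with efficient GMM in Armstrong and Kolesár (2021).

Section 5 proves one key lemma for each part and deduces the theorem. The three probabilistic estimates that it uses are proved independently in Section 6.

## 4. Examples

Let $P_0$ be IID $N(0,1)$, $g(x,\theta)=x-\theta$, $\Theta=[-1,1]$ and $\tau(\theta)=\theta$. Then $B^*=1$, and $\hat\theta$ is the average of the block means whenever that average lies in $\Theta$.

**4.1. Nonuniform mixing.** Take $L=1$. Let the $X_t$ be standard normal and independent, except that $X_{t+M}=X_t$ for $1\le t\le n-M$. Every block has law $P_0^{(M)}$ and the process is $n$-dependent, so its law lies in $\mathcal B_n$. The average of the block means is $N(0,1/M)$. Hence $R_{n,\kappa}\to\kappa$.

**4.2. Nonuniform moments.** Take $L=1$, and replace each observation independently by $n^{3/4}$ with probability $r^2/(2n)$. This IID law lies in $\mathcal B_n$. With probability bounded away from zero, $\hat\theta$ is of order $n^{-1/4}$. The limiting risk is again unbounded in $\kappa$.

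**4.3. Uneven blocks.** If $L=2M/3$, then asymptotically half the observations have weight $2/(3n)$ and half have weight $4/(3n)$. The IID $N(2r/\sqrt n,1)$ laws lie in a fixed $\mathcal B_n^K$ and give limiting risk $10/9+4r^2$.

## 5. Appendix

**Notation.** Assumption 3.1 is in force, $C$ is a generic constant, and $\mathcal N$ is standard normal. Put

$$Z(\theta)=\sqrt{n/M}\,\mathbb E_n\phi(\theta)=n^{-1/2}\sum_{t=1}^nw_tg(X_t,\theta),\qquad Z_n=Z(\theta_0),\qquad S_n=n^{-1/2}\sum_{t=1}^ng_t .$$

Here $w_t$ is $n/(Mn_B)$ times the number of blocks containing $t$. For $M\le t\le n-M$ that number is $\lfloor M/L\rfloor$ or $\lceil M/L\rceil$. So the $w_t$ are bounded and $n^{-1}\sum_t(w_t-1)^2\to0$.

We use the following standard results.

* *Davydov's (1968) inequality.* If $A$ and $B$ depend on a past and a future that are $k$ periods apart, and $1/q_1+1/q_2<1$, then $|\mathrm{Cov}(A,B)|\le C\alpha(k)^{1-1/q_1-1/q_2}\|A\|_{q_1}\|B\|_{q_2}$.
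* *Ibragimov's (1962) CLT.* If $E_0y(X_t)=0$ and $E_0|y(X_t)|^\eta<\infty$, then under $P_0$ the sum $k^{-1/2}\sum_{t=1}^ky(X_t)$ converges, with its second moments, to a centered normal law with the long-run variance. Its squared norm is thus uniformly integrable.
* *The mean ergodic theorem*, including its version for integrable random continuous functions on $\Theta$ with the supremum norm.
* *Le Cam's lemmas* (van der Vaart, 1998, Chapter 6). Let $p_n$ be the $P_0$-density of the absolutely continuous part of the sample law under $Q_n$. If $(U_n,p_n)\to_d(U,\Lambda)$ under $P_0$ and $E\Lambda=1$, then the sample laws are contiguous to those of $P_0$, and under $Q_n$ the limit law of $U_n$ is $E[\Lambda 1\{U\in\cdot\}]$.

Any tight sequence $U_n$ has a weak limit point $U$ with

$$\lim_{\kappa\to\infty}\liminf_{n\to\infty}E[\kappa\wedge U_n^2]\ge EU^2. \tag{5.1}$$

To see this, choose $n_k\uparrow\infty$ with $E[k\wedge U_{n_k}^2]\le\liminf_nE[k\wedge U_n^2]+1/k$ and extract a convergent subsequence.

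### 5.1. Concatenation

Let $\Pi$ be a law on $\mathcal X^N$. Write $\Pi_I$ for its marginal on an interval $I$, and $\bar\Pi_k$ for the average of the $\Pi_I$ with $|I|=k$.

Run a Markov chain on $\{0,\dots,N\}$ that moves from $i$ to $i+1$ when $1\le i<N$, and from $0$ or $N$ to $0$ or $1$ with equal probabilities. It is irreducible and aperiodic, and we give it its stationary law, which is uniform. Fill each passage through $1,\dots,N$ with an independent draw from $\Pi$, and each visit to $0$ with an independent draw from $\bar\Pi_1$.

The resulting law $\Pi^\circ$ is stationary with one-period marginal $\bar\Pi_1$. At lags beyond $N$ its mixing coefficients are at most those of the chain, so they decay geometrically. Counting the windows that lie inside one passage, and then using convexity of $H^2$, gives

$$(\Pi^\circ)^{(k)}\ge\Big(1-\frac kN\Big)\bar\Pi_k,\qquad H^2\big((\Pi^\circ)^{(M)},P_0^{(M)}\big)\le\max_{|I|=M}H^2\big(\Pi_I,P_0^{(M)}\big)+\frac{2M}N. \tag{5.2}$$

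### 5.2. Key Lemmas

**Lemma 5.1.** *Under any sequence $Q_n\in\mathcal B_n^K$,*
$$\sqrt n(\hat\theta-\theta_0)=-\Sigma^{-1}G'\Omega^{-1}Z_n+o_p(1).$$

**Proof.** 1. *Sample moments.* Lemma 6.2 gives $Z_n=O_p(1)$. By Hölder's inequality, simultaneously for all blocks and all $\theta$,

$$|\phi(\theta)|\le M^{1/2-1/\eta}\Big(\sum_{t=1}^nF(X_t)^\eta\Big)^{1/\eta}=o_p\big(\sqrt{n/M}\big). \tag{5.3}$$

Let $\epsilon_n\to0$ be arbitrary and put $c_n=(n/M)^{1/8}$. Consider the block functions

$$
\begin{aligned}
f_1&=\sup_{\theta\in\Theta}\big|M^{-1/2}\phi(\theta)-E_0g(X_1,\theta)\big|,\\
f_2&=\sup_{|\theta-\theta_0|\le\epsilon_n}\frac{|M^{-1/2}\{\phi(\theta)-\phi(\theta_0)\}-G(\theta-\theta_0)|}{n^{-1/2}+|\theta-\theta_0|},\\
f_3&=\sup_{|\theta-\theta_0|\le n^{-1/4}}|\phi(\theta)-\phi(\theta_0)|^2,\qquad
f_4=|\phi(\theta_0)|^2\,1\{|\phi(\theta_0)|>c_n\}.
\end{aligned}
$$

By (5.3), each has maximum $o_p(n/M)$ over the blocks. Each also has vanishing $P_0$-mean. For $f_1$ this is the ergodic theorem, and for $f_2$ it is the ergodic theorem for the derivative together with dominated convergence. Further, $E_0f_3=O(M/\sqrt n)$, and $E_0f_4\to0$ by uniform integrability. Lemma 6.1 now gives $\mathbb E_nf_i=o_p(1)$ for all four.

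The average $\mathbb E_n[\phi(\theta_0)\phi(\theta_0)'1\{|\phi(\theta_0)|\le c_n\}]$ has mean $\Omega+o(1)+O(c_n^2\sqrt{M/n})$, since total variation distance is at most $H$. Its entries have variance $O(c_n^4M/n)$ by Davydov's inequality, so it converges to $\Omega$ in probability. Write $\xi=\sqrt n(\theta-\theta_0)$ and $\hat\Omega(\theta)=\mathbb E_n\phi(\theta)\phi(\theta)'$. We have shown, uniformly on the indicated sets,

$$
\begin{aligned}
&\text{(a)}\quad n^{-1/2}Z(\theta)=E_0g(X_1,\theta)+o_p(1),&&\theta\in\Theta,\\
&\text{(b)}\quad Z(\theta)=Z_n+G\xi+o_p(1+|\xi|),&&|\theta-\theta_0|\le\epsilon_n,\\
&\text{(c)}\quad \hat\Omega(\theta)=\Omega+o_p(1),&&|\theta-\theta_0|\le n^{-1/4}.
\end{aligned}
$$

2. *The criterion.* Substitute $\gamma=\sqrt{M/n}\,\lambda$ in (2.1) and use $-1/(1+u)=-1+u-u^2/(1+u)$. This shows that $\hat\theta$ minimizes

$$D(\theta)=\sup_\lambda\Big\{\lambda'Z(\theta)-\mathbb E_n\frac{(\lambda'\phi(\theta))^2}{1+\sqrt{M/n}\,\lambda'\phi(\theta)}\Big\}.$$

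By (5.3), the denominators tend to one uniformly for bounded $\lambda$. Let $\theta$ be random with $\xi=O_p(1)$. The maximand is then $\lambda'(Z_n+G\xi)-\lambda'\Omega\lambda+o_p(1)$, uniformly on bounded sets. It is concave and vanishes at zero. With high probability it is negative on a large sphere, and hence outside that sphere. Therefore

$$4D(\theta)=(Z_n+G\xi)'\Omega^{-1}(Z_n+G\xi)+o_p(1). \tag{5.4}$$

3. *The minimizer.* Try $\lambda$ of length $c\le1$ in the direction of $Z(\hat\theta)$. With probability tending to one,

$$c|Z(\hat\theta)|-2c^2\operatorname{tr}\hat\Omega(\hat\theta)\le D(\hat\theta)\le D(\theta_0)=O_p(1).$$

Since $|\phi(\theta)|^2$ is at most the block sum of $F^2$, we have $\operatorname{tr}\hat\Omega(\hat\theta)=O_p(M)$. Taking $c=M^{-1/2}$ gives $Z(\hat\theta)=O_p(\sqrt M)$. By (a) and identification, $\hat\theta$ is consistent. By (b), $\hat\xi=\sqrt n(\hat\theta-\theta_0)$ is $O_p(\sqrt M)=o_p(n^{1/4})$. Now (c) applies, and taking $c=1$ gives $Z(\hat\theta)=O_p(1)$, whence $\hat\xi=O_p(1)$.

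Finally, let $\tilde\xi=-\Sigma^{-1}G'\Omega^{-1}Z_n$. By (5.4),

$$0\ge4D(\hat\theta)-4D(\theta_0+\tilde\xi/\sqrt n)=(\hat\xi-\tilde\xi)'\Sigma(\hat\xi-\tilde\xi)+o_p(1).\qquad\blacksquare$$

In the next two lemmas $\xi$ is fixed and $\theta_n=\theta_0+\xi/\sqrt n$.

**Lemma 5.2.** *There is a constant $C_1$, independent of $\xi$, with the following property. For all large $n$, some stationary law $P_{1,n}$ satisfies $E_{P_{1,n}}g(X_t,\theta_n)=0$ and has $M$-period marginal $(1+u)P_0^{(M)}$, where $\|u\|_\infty\le C_1|\xi|\sqrt{M/n}$.*

**Proof.** Let $V$ be the space of functions $z=c+f(X_1,\dots,X_{M-1})-f(X_2,\dots,X_M)$ with $c$ constant and $f$ bounded and measurable. We claim that, for some $c_0>0$ and all large $n$,

$$E_0|\lambda'g_1+z|\ge c_0|\lambda|/\sqrt M\qquad(\lambda\in\mathbb R^m,\ z\in V). \tag{5.5}$$

Take $|\lambda|=1$, and let $Y$ be $M^{-1/2}$ times the sum of the shifts of $\lambda'g_1+z$ by $0,\dots,4M-1$. The terms in $f$ telescope, leaving only times below $M$ or above $4M$. Discard the $\lceil\sqrt M\rceil$ summands $\lambda'g_t$ on each side of $(2M,3M]$. This changes $Y$ by $o_p(1)$ and splits it into three separated pieces. Davydov's inequality and the CLT for the middle piece give

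$$|E_0e^{iY}|\le e^{-\lambda'\Omega\lambda/2}+o(1),$$

uniformly in $\lambda$ and $z$. Since $1-|E_0e^{iY}|\le E_0|Y|\le4\sqrt M\,E_0|\lambda'g_1+z|$, the claim follows.

Let $y=g(X_1,\theta_n)$. For large $n$ we have $E_0|y-g_1|\le C|\xi|/\sqrt n$, so (5.5) also holds with $y$ in place of $g_1$ and $c_0/2$ in place of $c_0$. The linear functional $\lambda'y+z\mapsto-\lambda'E_0y$ is therefore well defined on a subspace of $L^1(P_0^{(M)})$, with norm at most $C_1|\xi|\sqrt{M/n}$. By Hahn–Banach, it is represented by a function $u$ whose supremum norm obeys the same bound.

Thus $E_0[(1+u)y]=0$, and $E_0[uz]=0$ for $z\in V$. For large $n$, $(1+u)P_0^{(M)}$ is consequently a probability whose first and last $(M-1)$-period marginals agree. Let $P_{1,n}$ be its stationary Markov extension of order $M-1$. $\blacksquare$

**Lemma 5.3.** *Suppose $\sum_k\alpha_0(k)^{1/2}<\infty$, and let $v_\xi=-\Omega^{-1}G\xi$. For large $n$ there are stationary, geometrically mixing laws $Q_{n,\xi}$, under which $F(X_t)^\eta$ is integrable, such that*

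$$E_{Q_{n,\xi}}g(X_t,\theta_n)=0,\qquad\limsup_{n\to\infty}\frac nMH^2\big(Q_{n,\xi}^{(M)},P_0^{(M)}\big)\le\frac{\xi'\Sigma\xi}4,$$

*and the density $p_n$ in Le Cam's lemmas satisfies*

$$p_n=\exp\big(v_\xi'S_n-\xi'\Sigma\xi/2\big)+o_{P_0}(1).$$

**Proof.** 1. *A tilt.* Fix $v\in\mathbb R^m$ and an integer $J\ge2$, and set $N=Jn$. Let $h$ be $v'g(\cdot,\theta_0)$ truncated at $\pm J$ and then centered under $P_0$. Let $\sigma_J^2$ be its long-run variance. Define

$$W_I=n^{-1/2}\sum_{t\in I}h(X_t),\quad W=W_{\{1,\dots,N\}},\quad \ell(x)=e^{x-x^2/J^2},\quad d\Pi=\frac{\ell(W)}{E_0\ell(W)}\,dP_0^{(N)}.$$

For fixed $J$ this density is bounded uniformly in $n$. Put $\ell_I(x)=E_0\ell(x+W-W_I)$. By Lemma 6.3, uniformly over intervals $I$, the density of $\Pi_I$ is

$$\pi_I=\frac{\ell_I(W_I)}{E_0\ell_I(W_I)}+O(n^{-1/2})\quad\text{in }L^2(P_0). \tag{5.6}$$

Let $|I|$ be $M$ or $n$, so that $|I|/n\to\rho\in\{0,1\}$. The sums on the two sides of $I$ are asymptotically independent. Applying the CLT along subsequences on which their relative lengths converge gives $W-W_I\to_dN(0,(J-\rho)\sigma_J^2)$, uniformly in the position of $I$. Thus $\ell_I$ converges uniformly, with its derivative, to a Gaussian convolution of $\ell$. Completing the square shows that this convolution is a constant multiple of $\ell^{\beta_\rho}$, where

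$$\beta_\rho=\{1+2(J-\rho)\sigma_J^2/J^2\}^{-1}\le1 .$$

As $J\to\infty$, we have $h(X_t)\to v'g_t$ in $L^\eta(P_0)$. Hence $\sigma_J^2\to v'\Omega v$ and $\beta_\rho\to1$.

2. *Three estimates.* If $|I|=M$, then $|W_I|\le2JM/\sqrt n\to0$ and $(n/M)E_0W_I^2\to\sigma_J^2$. Since $\ell_I''$ is bounded and $M\to\infty$, Taylor's formula in (5.6) gives $\pi_I=1+\beta_0W_I+e$ with $\|e\|_2=o(\sqrt{M/n})$. So $|\sqrt{\pi_I}-1|\le(\tfrac12+o(1))|W_I|+2|e|$, and

$$\limsup_{n\to\infty}\frac nM\max_{|I|=M}H^2\big(\Pi_I,P_0^{(M)}\big)\le\sigma_J^2/4. \tag{5.7}$$

Next, average (5.6) over $|I|=n$. The density of $\bar\Pi_n$ is $\ell(W_{\{1,\dots,n\}})^{\beta_1}/E\ell(\sigma_J\mathcal N)^{\beta_1}+o(1)$ in $L^2(P_0)$. By Davydov's inequality, $W_{\{1,\dots,n\}}-v'S_n\to0$ in $L^2(P_0)$ as $J\to\infty$, uniformly in $n$. Letting $n\to\infty$ and then $J\to\infty$ therefore gives

$$\frac{d\bar\Pi_n}{dP_0^{(n)}}-\exp\big(v'S_n-v'\Omega v/2\big)\to0\quad\text{in }P_0\text{-probability}. \tag{5.8}$$

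Lastly, $\sqrt nN^{-1}\sum_{t=1}^N\{g(X_t,\theta_n)-g_t\}\to G\xi$ in $L^1(P_0)$. The joint CLT for $W$ and $n^{-1/2}\sum_{t=1}^Ng_t$, followed by Gaussian integration by parts, yields

$$\lim_{n\to\infty}\sqrt n\int g(x,\theta_n)\,d\bar\Pi_1(x)=G\xi+\beta_0\sum_{k\in\mathbb Z}E_0[g_0h(X_k)]. \tag{5.9}$$

The right side tends to $G\xi+\Omega v$ as $J\to\infty$.

3. *Exact moments.* Fix $\delta>0$. Apply the construction to the $2m$ vectors $v=v_\xi\pm\delta\Omega^{-1}e_i$, where the $e_i$ are the coordinate vectors. The iterated limits in (5.9) are $\pm\delta e_i$. For large $J$ and then large $n$, the convex hull of the $2m$ mean vectors thus contains zero. So some mixture $\Pi$ of the $2m$ laws satisfies $\int g(x,\theta_n)\,d\bar\Pi_1=0$.

Its concatenation $\Pi^\circ$ satisfies the moment restriction exactly, and has the required mixing and integrability. Note that $v_\xi'\Omega v_\xi=\xi'\Sigma\xi$. By (5.2), (5.7), (5.8) and convexity of $H^2$, the errors

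$$\Big(\frac nMH^2\big((\Pi^\circ)^{(M)},P_0^{(M)}\big)-\frac{\xi'\Sigma\xi}4\Big)_+\quad\text{and}\quad E_0\Big[1\wedge\big|p_n-e^{v_\xi'S_n-\xi'\Sigma\xi/2}\big|\Big]$$

vanish when upper limits are taken as $n\to\infty$, $J\to\infty$ and $\delta\to0$, in that order. A diagonal choice of $J$ and $\delta$ gives $Q_{n,\xi}$. $\blacksquare$

### 5.3. Proof of Theorem 3.2

Put $U_n=\sqrt n\{\tau(T_a)-\tau(\theta_0)\}$ and $a=-\Omega^{-1}G\Sigma^{-1}\dot\tau$, so that $a'\Omega a=B^*$. If $B^*=0$, then (i) is trivial and (iii) follows from (ii) with $Q_n^*=P_0$. We assume $B^*>0$ in those two parts.

**Proof of (i).** Apply Lemma 5.2 with $\xi=s\dot\tau/|\dot\tau|$ and $s$ large. Let $\Pi_\epsilon$ be the $n^2$-period marginal of $\epsilon P_{1,n}+(1-\epsilon)P_0$. Its blocks have density $1+\epsilon u$, so their Hellinger distance from $P_0^{(M)}$ is at most $\epsilon C_1s\sqrt{M/n}$.

By (5.2), $\Pi_1^\circ\in\mathcal B_n(2C_1s)$ for large $n$, and this law satisfies the moment restriction at $\theta_n$. By Assumption 3.2, all weak limit points of $U_n$ under $\Pi_1^\circ$ have mean $s|\dot\tau|$. By (5.1), the limiting risk there is at least $s^2|\dot\tau|^2$.

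Take $\epsilon=r/(2C_1s)$. By (5.2) again, $\Pi_\epsilon^\circ\in\mathcal B_n(r)$ for large $n$, and

$$R_{n,\kappa}(T_a,\Pi_\epsilon^\circ)\ge\epsilon R_{n,\kappa}(T_a,\Pi_1^\circ)-2\kappa/n .$$

The left side of (i) is thus at least $rs|\dot\tau|^2/(2C_1)$. Let $s\to\infty$.

**Proof of (ii).** Under any $Q_n\in\mathcal B_n^K$, Lemma 5.1 gives $\sqrt n\{\tau(\hat\theta)-\tau(\theta_0)\}=a'Z_n+o_p(1)$. By Lemma 6.2, this sequence is tight and every weak limit point is $N(b,B^*)$ with $|b|\le2r\sqrt{B^*}$. The absolute value of such a variable increases stochastically with $|b|$. Choosing $Q_n$ within $1/n$ of the supremum gives

$$\limsup_{n\to\infty}\sup_{Q\in\mathcal B_n^K}R_{n,\kappa}(\hat\theta,Q)\le E\big[\kappa\wedge B^*(\mathcal N+2r)^2\big]. \tag{5.10}$$

The right side increases to $(1+4r^2)B^*$ as $\kappa\to\infty$.

**Proof of (iii).** For $s\in\mathbb R$, let $Q_{n,s}$ be the law of Lemma 5.3 with $\xi=s\Sigma^{-1}\dot\tau$. Writing $\Delta_n=a'S_n$, we have

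$$p_n=\exp(s\Delta_n-s^2B^*/2)+o_{P_0}(1). \tag{5.11}$$

Put $s^*=2r/\sqrt{B^*}$. For $0<s<s^*$, the law $Q_{n,s}$ eventually lies in $\mathcal B_n$. Letting $s\uparrow s^*$ slowly enough gives $Q_n^*\in\mathcal B_n$ satisfying (5.11) with $s=s^*$. For the finitely many remaining $n$, take $Q_n^*=P_0$.

Assumption 3.2 makes $U_n$ tight under $P_0$, and hence under $Q_n^*$ by contiguity. Every subsequence has a further one along which $(U_n,\Delta_n)\to_d(U,\Delta)$ under $P_0$. By Le Cam's lemmas, the limit under $Q_{n,s}$ has expectation $E_s[\,\cdot\,]=E[\,\cdot\;e^{s\Delta-s^2B^*/2}]$, under which $\Delta\sim N(sB^*,B^*)$. The limit under $Q_n^*$ has expectation $E_{s^*}$.

Assumption 3.2 holds for every radius, so $E_sU=sB^*=E_s\Delta$ for all $s$. We now use the Lehmann–Scheffé argument. The conditional law of $U$ given $\Delta$ does not depend on $s$, and the normal location family is complete, so $E[U\mid\Delta]=\Delta$. Jensen's inequality gives

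$$E_{s^*}U^2\ge E_{s^*}\Delta^2=(1+4r^2)B^* .$$

By (5.1), the lower bound holds along $Q_n^*$, and so on $\mathcal C_n$.

For the MHDE, Davydov's inequality gives $E_0|Z_n-S_n|^2\le Cn^{-1}\sum_t(w_t-1)^2\to0$. Lemma 5.1 under $P_0$ then yields $\sqrt n\{\tau(\hat\theta)-\tau(\theta_0)\}=\Delta_n+o_{P_0}(1)$. Under $Q_n^*$ this converges to $N(2r\sqrt{B^*},B^*)$. The risk at $Q_n^*$ therefore tends to the right side of (5.10), and so does the supremum over $\mathcal C_n$. Let $\kappa\to\infty$. $\blacksquare$

## 6. Auxiliary Lemmas

**Lemma 6.1.** *Let $Q_n\in\mathcal B_n$. Let $f_n\ge0$ be block functions with $E_0f_n\to0$ and $\max_jf_n(b_j)=o_p(n/M)$ under $Q_n$. Then $\mathbb E_nf_n=o_p(1)$ under $Q_n$.*

**Proof.** Fix $\epsilon>0$. With probability tending to one, $\mathbb E_nf_n=\mathbb E_n[f_n\wedge(\epsilon n/M)]$. Any two densities satisfy $q\le2p+2(\sqrt q-\sqrt p)^2$, so the latter average has mean at most $2E_0f_n+2\epsilon r^2$. Apply Markov's inequality and let $\epsilon\to0$. $\blacksquare$

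**Lemma 6.2.** *For $Q_n\in\mathcal B_n^K$ and $\lambda\in\mathbb R^m$,*

$$\limsup_{n\to\infty}|E_{Q_n}\lambda'Z_n|\le2r\sqrt{\lambda'\Omega\lambda},\qquad \lambda'(Z_n-E_{Q_n}Z_n)\to_dN(0,\lambda'\Omega\lambda)\ \text{ under }Q_n .$$

**Proof of the first statement.** Let $p,q$ be the densities of a block under $P_0,Q_n$, and let $H$ be their distance. Write

$$q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2 .$$

The variable $Y=\lambda'\phi(\theta_0)$ has $P_0$-mean zero, and $L^\eta$ norm $O(\sqrt M)$ under both laws. Apply Cauchy–Schwarz to the first term. Apply Hölder to the second, using $(\sqrt q-\sqrt p)^2\le p+q$. This gives

$$|E_{Q_n}Y|\le2(E_0Y^2)^{1/2}H+C\sqrt M\,H^{2-2/\eta}.$$

Average over blocks and multiply by $\sqrt{n/M}$. The first term is at most $2r\sqrt{\lambda'\Omega\lambda}+o(1)$. The second is $O(\sqrt n(M/n)^{1-1/\eta})=o(1)$.

**Proof of the second statement.** Let $S(y)=n^{-1/2}\sum_tw_t\{y(X_t)-E_{Q_n}y(X_t)\}$, and let $\sigma^2(y)$ be the long-run variance of $y(X_t)$ under $P_0$.

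For bounded $y$ we use Bernstein's blocking argument. Monotonicity gives $\alpha_{Q_n}(k)\le(K/k)^\nu$ with $\nu=\eta/(\eta-2)>1$. Choose $0<a_1<a_2<1/2$ with $a_2+\nu a_1>1$. Cut the sample into runs of length $\lceil n^{a_2}\rceil$ separated by gaps of length $\lceil n^{a_1}\rceil$. By Davydov's inequality, the gaps contribute variance $O(n^{a_1-a_2})$, and making the runs independent changes the characteristic function by $O(n^{1-a_2-\nu a_1})$.

Each run contributes at most $O(n^{a_2-1/2})$ in absolute value. The covariances at each fixed lag converge to their $P_0$ values uniformly in $t$, because the block distances vanish, and they are dominated by a summable sequence. So the variances of the runs add up to $\sigma^2(y)+o(1)$. Lindeberg's theorem gives $S(y)\to_dN(0,\sigma^2(y))$.

Now take $y=\lambda'g(\cdot,\theta_0)$ and $z=y1\{|y|>c\}$. Let $A_t=\{q_t\le4p\}$, where $q_t$ and $p$ are the densities of $X_t$ under $Q_n$ and $P_0$. By Davydov's inequality, the terms $z1_{A_t}$ contribute to $S(z)$ a variance of at most $C(E_0|z(X_1)|^\eta)^{2/\eta}$. This vanishes as $c\to\infty$, uniformly in $n$.

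Off $A_t$ we have $q_t\le4(\sqrt{q_t}-\sqrt p)^2$. Taking marginals does not increase $H$, so $Q_n(X_t\notin A_t)\le4r^2M/n$. By Hölder's inequality, the remaining terms contribute $O(\sqrt n(M/n)^{1-1/\eta})=o(1)$ in $L^1$. Since $\sigma^2(y-z)\to\lambda'\Omega\lambda$ as $c\to\infty$, the bounded case applied to $y-z$ completes the proof. $\blacksquare$

**Lemma 6.3.** *Suppose $\sum_k\alpha_0(k)^{1/2}<\infty$. Let $h$ be bounded and let $\ell$ be a Schwartz function. Put $W_I=n^{-1/2}\sum_{t\in I}h(X_t)$, $W=W_{\{1,\dots,N\}}$ and $\ell_I(x)=E_0\ell(x+W-W_I)$. For every interval $I\subset\{1,\dots,N\}$,*

$$\big\|E_0[\ell(W)\mid X_t,\ t\in I]-\ell_I(W_I)\big\|_2\le Cn^{-1/2},$$

*where $C$ does not depend on $n$, $N$ or $I$.*

**Proof.** Write $\ell(x)=\int e^{i\omega x}\hat\ell(\omega)\,d\omega$, where $\int|\omega\hat\ell(\omega)|\,d\omega<\infty$. By $L^2$ duality, it suffices to show that

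$$\big|E_0[fe^{i\omega(W-W_I)}]\big|\le C|\omega|n^{-1/2}\|f\|_2$$

for every centered, square integrable function $f$ of $(X_t)_{t\in I}$.

Delete the summands of $W-W_I$ one at a time, those nearest to $I$ first. When none remain, the expectation is $E_0f=0$. Deleting a summand at distance $k$ changes the exponential by a product $AB$. Here $A$ depends on times at least $k$ to the left of $I$, $B$ depends on times at least $k$ to its right, and $\|A\|_\infty\|B\|_\infty\le|\omega|\,\|h\|_\infty n^{-1/2}$. By Davydov's inequality,

$$|E_0[AfB]|=\big|\mathrm{Cov}(Af,B)+E_0[B]\,\mathrm{Cov}(A,f)\big|\le C\alpha_0(k)^{1/2}|\omega|n^{-1/2}\|f\|_2 .$$

Each $k$ occurs at most twice, so summing proves the bound. $\blacksquare$

## References

Armstrong, T. B., and M. Kolesár (2021): "Sensitivity Analysis Using Approximate Moment Condition Models," *Quantitative Economics*, 12, 77–108.

Beran, R. (1977): "Minimum Hellinger Distance Estimates for Parametric Models," *Annals of Statistics*, 5, 445–463.

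Davydov, Y. A. (1968): "Convergence of Distributions Generated by Stationary Stochastic Processes," *Theory of Probability and Its Applications*, 13, 691–696.

Evdokimov, K., Y. Kitamura, and T. Otsu (2009): "Robust Estimation of Moment Condition Models with Weakly Dependent Data," manuscript of November 23. A later version is STICERD Econometrics Paper 579 (2014). All numbering and comparisons above refer to the 2009 text.

Ibragimov, I. A. (1962): "Some Limit Theorems for Stationary Processes," *Theory of Probability and Its Applications*, 7, 349–382.

Kitamura, Y. (1997): "Empirical Likelihood Methods with Weakly Dependent Processes," *Annals of Statistics*, 25, 2084–2102.

Kitamura, Y., T. Otsu, and K. Evdokimov (2013): "Robustness, Infinitesimal Neighborhoods, and Moment Restrictions," *Econometrica*, 81, 1185–1201.

Newey, W. K., and R. J. Smith (2004): "Higher Order Properties of GMM and Generalized Empirical Likelihood Estimators," *Econometrica*, 72, 219–255.

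Rieder, H. (1994): *Robust Asymptotic Statistics*. Springer.

Sueishi, N. (2026): "Semiparametric Efficiency Bounds for Moment Restriction Models with Time Series Observations," arXiv:2612.30007.

Thorisson, H. (1992): "Construction of a Stationary Regenerative Process," *Stochastic Processes and Their Applications*, 42, 237–253.

Tikhomirov, A. N. (1980): "On the Rate of Convergence in the Central Limit Theorem for Weakly Dependent Random Variables," *Teoriya Veroyatnostei i ee Primeneniya*, 25, 800–818.

van der Vaart, A. W. (1998): *Asymptotic Statistics*. Cambridge University Press.
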